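# On the consistency of probabilistic splits: forests fail, boosting succeeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a decision tree splits on a variable that is missing, the rule of C4.5 shares the observation between the two children, in the proportions of the observed values. We ask which prediction functions can be learned with these probabilistic splits. We first show that trees and forests with $o(n/\log n)$ leaves per tree are inconsistent as soon as the missing variables matter, however the splits are chosen. We then determine the closed linear span of all such trees when the covariates have analytic densities, and show that trees with $7d$ leaves generate it in dimension $d$. It follows that boosting the same trees is Bayes consistent when values are missing at random, for arbitrary patterns. More surprisingly, boosting can also learn informative missingness, thanks to the dependence between covariates. In a standard Gaussian benchmark with predictive missingness, the span contains the Bayes predictor if and only if the correlation is nonzero.

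## 1 Introduction

Decision trees are a common choice for incomplete data because they need no prior imputation. They only need a rule for observations that lack the splitting variable. One of the oldest rules is the probabilistic split of C4.5 (Quinlan, 1993): if 30% of the observed values in a node go left, then an incomplete observation goes left with weight 0.3.

Josse et al. (2019) prove that two ways of handling missing values lead to the Bayes predictor. One imputes a constant in both the training and test sets. The other applies the complete-data regression function to multiple imputations of the test point. The probabilistic split, whose risk they compute for a single cut, falls under neither result. It resembles multiple imputation, but it also acts during training, and its imputation law is produced by the tree itself. This law depends on the order of the cuts, and each proportion depends on how incomplete observations were shared higher up.

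This raises a natural question: *what can be learned with many probabilistic splits, and with many trees?* For complete data, linear combinations of small trees are dense in $L^2$, a fact that underlies the theory of boosting (Breiman, 2004). To our knowledge, the corresponding space for probabilistic splits has not been identified.

Section 2 fixes the notation and reviews earlier work. Section 3 gives a lower bound on the excess risk of trees and forests, valid for every splitting criterion and missingness mechanism (Theorem 1). Section 4 contains our main result, an exact description of the span of probabilistic-split trees (Theorem 2). We deduce that this span contains the Bayes predictor under missingness at random, and often beyond it (Theorem 3), and that least-squares boosting is then consistent (Theorem 4). The theorems are proved in the appendices.

## 2 Setting, notation and prior art

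**Notation.** We write $[d]=\{1,\dots,d\}$. A subscript $S\subset[d]$ on a vector, a box or a product measure selects the coordinates in $S$. The symbol $\mathbb E_n$ denotes the average over an i.i.d. training sample of size $n$, and $C$ denotes a universal constant.

### 2.1 Supervised learning with missing values

The covariates $\mathbf X$ take values in a product of intervals $\mathcal X\subset\mathbb R^d$, and the response $Y$ is square integrable. Let $O\subset[d]$ be the random set of observed coordinates. The incomplete vector $\widetilde{\mathbf X}$ agrees with $\mathbf X$ on $O$ and equals $\mathtt{NA}$ elsewhere. For each pattern $S$, set

$$\mu_S=\mathbb P[O=S,\ \mathbf X_S\in\cdot\,],\qquad f_S(\mathbf x_S)=\mathbb E[Y\mid O=S,\ \mathbf X_S=\mathbf x_S].$$

The Bayes predictor is $f^\star(\widetilde{\mathbf X})=f_O(\mathbf X_O)$. The risk $R(F)=\mathbb E[(Y-F(\widetilde{\mathbf X}))^2]$ satisfies $R(F)-R(f^\star)=\|F-f^\star\|^2$, where $\|\cdot\|$ is the norm of $L^2(\widetilde{\mathbf X})$. A procedure is Bayes consistent if its expected excess risk tends to zero.

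### 2.2 Probabilistic splits

A node $A$ consists of a box $I(A)=\prod_jI_j(A)$ and weights $w_j(A)$. An observation belongs to $A$ with weight

$$\varphi_A(\widetilde{\mathbf X})=\prod_{j\in O}\mathbf 1_{X_j\in I_j(A)}\prod_{j\notin O}w_j(A).$$

The root has box $\mathcal X$ and unit weights. A cut on variable $j$ at threshold $s$ divides $I_j(A)$ according to whether $x_j\le s$. Each child $A'$ keeps the other intervals and weights, and receives

$$w_j(A')=q\,w_j(A),\qquad q=\frac{\widehat{\mathbb E}\big[\varphi_A\mathbf 1_{j\in O,\ X_j\in I_j(A')}\big]}{\widehat{\mathbb E}\big[\varphi_A\mathbf 1_{j\in O}\big]}.\tag{1}$$

Here $\widehat{\mathbb E}=\mathbb E_n$ for an *empirical* tree and $\widehat{\mathbb E}=\mathbb E$ for a *population* tree. A cut is allowed when the numerator is positive for both children. A tree $T$ predicts

$$F_T=\sum_{A\text{ leaf}}v_A\varphi_A,\qquad v_A=\widehat{\mathbb E}[Y\varphi_A]\big/\widehat{\mathbb E}[\varphi_A].\tag{2}$$

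Josse et al. (2019) describe the variant that sends an incomplete observation to $A'$ at random, with probability $q$. For population trees it has the same nodes and leaf values, and (2) is its average prediction.

Write $w_S(A)=\prod_{j\in S}w_j(A)$ and $w(A)=w_{[d]}(A)$. The function $\varphi_A$ is the sum of the functions of its two children. Hence, for every $S$ and $\mathbf x_S$,

$$\sum_{A\text{ leaf}}\mathbf 1_{\mathbf x_S\in I_S(A)}\,w_{S^c}(A)=1.\tag{3}$$

Both our negative and our positive results rest on the following identity.

**Lemma 1 (Conservation).** *Every node satisfies $\widehat{\mathbb E}[\varphi_A]=w(A)$.*

*Proof.* This holds at the root. By (1), a child receives the fraction $q$ of its parent's mass on $\{j\in O\}$, and the same fraction on $\{j\notin O\}$. ∎

### 2.3 Earlier work

The closest results concern very small trees. Josse et al. (2019, Proposition 2) show in a uniform model that one probabilistic split has a risk at least that of one "missing incorporated in attribute" split. Zakrisson (2023) studies the bias of the leaf values after one split. Ding and Simonoff (2010) compare six rules for binary responses, analytically and by simulation, and Saar-Tsechansky and Provost (2007) compare rules at prediction time. Outside trees, Manski et al. (2021) show that random imputation of a discrete covariate shrinks conditional means. Theorem 1 shows that no choice of tree removes this effect.

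Positive results concern other procedures. Bertsimas et al. (2021) and Le Morvan et al. (2021) extend the consistency of constant imputation to wide classes of deterministic imputations. Gómez-Méndez and Joly (2020) study a forest that assigns missing entries using the response, for additive models with uniform covariates missing completely at random (MCAR). Khosravi et al. (2020) regard the dependence of the C4.5 weights on the tree as a weakness, and replace them by a separate density estimate. We shall see that boosting benefits from this very dependence.

## 3 Trees and forests are not consistent

**Assumption 1 (Missing variables matter).** We have $|Y|\le1$. There are a pattern $S\neq[d]$, a product probability measure $\nu$ on $\mathcal X$ and constants $c_0,c_S>0$ such that $\mu_{[d]}\ge c_0\nu$, $\mu_S\ge c_S\nu_S$ and

$$\Delta=\int|f_{[d]}(\mathbf x)-f_S(\mathbf x_S)|\,d\nu(\mathbf x)>0.$$

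For a response bounded by one, this holds whenever $\mu_{[d]}$ and $\mu_S$ have positive continuous densities and $f_{[d]}$ differs from $f_S$ on a set of positive measure. It suffices to take $\nu$ uniform on a suitable compact box. For discrete covariates, $\nu$ can be a Dirac mass.

**Theorem 1.** *Grant Assumption 1. Let $\widehat F$ be the average of any number of empirical trees with at most $L$ leaves. Each tree is fitted on $n'$ observations drawn from the sample with or without replacement, where $2\le n'\le n$. Its cuts may depend on the data in any way. Then*

$$\big(\mathbb E\|\widehat F-f^\star\|^2\big)^{1/2}\ \ge\ \frac{c_0c_S\Delta^2}{3}-C\sqrt{\frac{L\log(n'd)}{n'}}.$$

*In particular, $\widehat F$ is not Bayes consistent if $L=o(n'/\log n')$.*

Appendix A contains the proof. Constant imputation works because it concentrates incomplete observations on a null set, where a learner can recognise them. Lemma 1 rules out such concentration. The mass $w(A)$ of a leaf is at least the mass of its complete observations, so the weights cannot be too small where complete observations lie.

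**Random routing.** The proof also shows that every finite population tree with random routing has excess risk at least $c_0c_S\Delta^2/3$.

## 4 Consistency of boosting

A forest is a convex combination of trees fitted to $Y$, whereas boosting builds linear combinations. We therefore study

$$V=\text{closed linear span in }L^2(\widetilde{\mathbf X})\text{ of the functions }\varphi_A\text{ of all population nodes}.$$

### 4.1 The order of the cuts carries information

**Example 1.** Let $d=2$, with $X_2$ always observed and $X_1$ MCAR. We can reach a box $I\times J$ by cutting first on $X_1$, which gives a node $A$, or first on $X_2$, which gives a node $A'$. Then $w_1(A)=\mathbb P[X_1\in I]$ and $w_1(A')=\mathbb P[X_1\in I\mid X_2\in J]$, so

$$\varphi_{A'}-\varphi_A=\big(\mathbb P[X_1\in I\mid X_2\in J]-\mathbb P[X_1\in I]\big)\,\mathbf 1_{X_2\in J}\,\mathbf 1_{1\notin O}.$$

If the covariates are dependent, a difference of two nodes thus isolates incomplete observations. If they are independent, the difference vanishes, but the weights are then the correct conditional probabilities.

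When every variable can be missing, the weights are nested ratios involving all the patterns, and in general they are not the conditional probabilities. We show that the alternative of Example 1 nevertheless persists, group by group.

### 4.2 The span of probabilistic-split trees

**Assumption 2 (Analytic densities).** The box $\mathcal X$ is open. For each $S\ne\emptyset$, the measure $\mu_S$ has a real-analytic density on $\mathcal X_S$, possibly zero. The density of $\mu_{[d]}$ is positive.

This covers nondegenerate Gaussian covariates with MCAR values and some complete cases. It also covers Gaussian covariates with logistic or probit missingness, including self-masking. It places no condition on $Y$.

For a nonempty $B\subset[d]$, let $\mathtt{NA}_B$ be the value of $\widetilde{\mathbf X}_B$ whose entries are all missing. Call a bounded measurable function $\phi$ on $\prod_{j\in B}(\mathcal X_j\cup\{\mathtt{NA}\})$ *balanced* if

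$$\phi(\mathtt{NA}_B)=\mathbb E[\phi(\widetilde{\mathbf X}_B)].$$

**Definition 1.** For a partition $\mathcal B$ of $[d]$, let $V_{\mathcal B}$ be the closed span of the products $\prod_{B\in\mathcal B}\phi_B(\widetilde{\mathbf X}_B)$ of balanced functions. The partition is *neutral* if every such product has expectation $\prod_B\phi_B(\mathtt{NA}_B)$.

Neutrality has a concrete meaning. Replace each entirely missing block by an independent draw from the law of $\widetilde{\mathbf X}_B$ given $\widetilde{\mathbf X}_B\ne\mathtt{NA}_B$. A function is balanced exactly when its value at $\mathtt{NA}_B$ is its mean under this law. So $\mathcal B$ is neutral exactly when the blocks are independent after this replacement. The trivial partition $\{[d]\}$ is always neutral.

**Theorem 2.** *Grant Assumption 2. Then $V\subset V_{\mathcal B}$ for every neutral partition $\mathcal B$, with equality for at least one of them. Moreover, $V$ is the closed span of the leaves of population trees with at most $7d$ leaves.*

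The proof, in Appendix B, views the growth of a branch as a control system whose state is the box and its weights. Lemma 1 confines the state to a hypersurface. As in Example 1, cuts on different variables need not commute, which creates new directions of motion. We show that the only obstruction to this is a product structure, which yields a neutral partition.

### 4.3 The span contains the Bayes predictor

**Assumption 3 (Missingness pattern, MAR).** The vector $\mathbf X$ has a density, and $\mathbb P[O=S\mid\mathbf X]=\pi_S(\mathbf X_S)$ for every $S$.

This is missingness at random (Rubin, 1976). The patterns need not be monotone, and no variable has to be always observed.

**Theorem 3.** *Grant Assumption 2. Then $f^\star\in V$ in each of the following cases.*

1. *Assumption 3 holds and $\mathbb E[Y\mid\mathbf X,O]=\mathbb E[Y\mid\mathbf X]$.*
2. *Only the trivial partition is neutral, and either $\mathbb P[O=\emptyset]=0$ or $\mathbb E[Y\mid O=\emptyset]=\mathbb E[Y]$.*

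*Furthermore, under Assumption 3, the blocks $(\mathbf X_B)_{B\in\mathcal B}$ of a neutral partition are independent.*

Appendix C contains the proof. Case 2 allows missingness to depend on the unobserved values and on the response. Its condition on the empty pattern is necessary, by Theorem 2.

**Example 2 (Predictive missingness).** Consider the following simulation model of Josse et al. (2019). The nine covariates are Gaussian with unit means, unit variances and common correlation $\rho\in[0,1)$. The first three have missingness indicators $M_j$, which are i.i.d. Bernoulli with parameter $p\in(0,1)$ and independent of $\mathbf X$. The response is

$$Y=\sum_{j\le3}(X_j^2+2M_j)+\varepsilon,$$

where $\varepsilon$ is independent centred noise. Then

$$\min_{F\in V}\|F-f^\star\|^2=\begin{cases}0&\text{if }\rho>0,\\ 12\,p(1-p)&\text{if }\rho=0.\end{cases}$$

Indeed, if $\rho>0$, no two groups of covariates are independent, so case 2 applies. If $\rho=0$, the partition into singletons is neutral, and each product of balanced univariate functions has a constant conditional mean given $O$. Hence $r=2\sum_{j\le3}(M_j-p)$ is orthogonal to $V$. Case 1, applied to $Y-r$, gives $f^\star-r\in V$, and $\|r\|^2=12p(1-p)$.

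### 4.4 Boosting is consistent

We consider least-squares boosting (Friedman, 2001), with a learning rate $\lambda\in(0,1]$ and a fixed number of leaves $L$. For an empirical tree $T$ and residuals $r$, set

$$H_Tr=\sum_{A\text{ leaf}}\frac{\mathbb E_n[r\varphi_A]}{\mathbb E_n[\varphi_A]}\,\varphi_A,\qquad \Gamma(T,r)=\sum_{A\text{ leaf}}\frac{\mathbb E_n[r\varphi_A]^2}{\mathbb E_n[\varphi_A]}.$$

Start from $F_0=0$. At step $t$, let $r_t=Y-F_t(\widetilde{\mathbf X})$, and let $T_t$ maximise $\Gamma(\cdot,r_t)$ among trees with at most $L$ leaves. Equivalently, $T_t$ minimises the weighted within-leaf sum of squares. Then set $F_{t+1}=F_t+\lambda H_{T_t}r_t$. The output $\widehat F_n$ is $F_{N_n}$ clipped to $[-1,1]$.

**Theorem 4.** *Grant Assumption 2 and let $|Y|\le1$. If $L\ge7d$, $N_n\to\infty$ and $N_n^2/n\to0$, then*

$$\limsup_{n\to\infty}\mathbb E\|\widehat F_n-f^\star\|^2\le\min_{F\in V}\|F-f^\star\|^2.$$

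*In particular, boosting is Bayes consistent in both cases of Theorem 3.*

The proof is in Appendix D. The procedure uses no imputation model and no missingness indicator as a covariate.

### 4.5 Pathological case: discrete covariates

Theorem 3 relies on having many thresholds available. Without them, it can fail even under MCAR.

**Example 3.** Let $\mathbb P[\mathbf X=\mathbf x]=(1+\theta x_1x_2)/4$ on $\{-1,1\}^2$, with $0<\theta<1$, and let $Y=X_1X_2$. Let $O$ be independent of $\mathbf X$ and uniform on the three nonempty patterns. Define $r=2$ on incomplete observations and $r=-1-3/(1+\theta X_1X_2)$ on complete ones.

The node reached by fixing $X_1=x_1$ and then $X_2=x_2$ has $w_1=1/2$ and $w_2=(2+\theta x_1x_2)/4$. Summing over the patterns gives

$$12\,\mathbb E[r\varphi_A]=(2+\theta x_1x_2)+2-(4+\theta x_1x_2)=0.$$

The other order is symmetric, and shallower nodes are sums of these. Thus $r\perp V$. However $\mathbb E[rY]=\theta$, so $f^\star\notin V$.

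A small amount of noise removes this obstruction, and with it the need for Assumption 2.

**Corollary 1.** *Let $\mathbf X$ have any law, with $|Y|\le1$ and $\mathbb P[O=[d]]>0$. Assume that $O$ is independent of $(\mathbf X,Y)$, or that the conditions of case 2 of Theorem 3 hold. Add independent $\mathcal N(0,s^2)$ noise to each observed entry, in training and at test time. Then the expected risk of the procedure of Theorem 4 converges to a limit $R_s$, and $R_s\to R(f^\star)$ as $s\to0$.*

## 5 Discussion and conclusion

The asymptotic behaviour of probabilistic splits depends on how the trees are combined.

- Better cuts and bagging do not remove their bias (Theorem 1).
- For analytic densities, boosting removes it under MAR, with trees whose size is linear in the dimension (Theorems 2 to 4).
- Dependence between covariates lets boosting learn informative missingness too (Example 2).

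Several questions remain. Theorem 1 does not cover fully grown forests. Theorem 4 assumes that each small tree is optimised exactly, and we make no claim for trees grown greedily. It also gives no rate, and Example 1 suggests that convergence is slow when informative missingness meets weak dependence. Finally, we do not know whether Theorem 3 holds for all positive continuous densities.

## Appendix A. Proof of Theorem 1

### A.1 A covering bound

For $K\ge1$, let $\mathcal F(N,K)$ be the class of sums of $N$ functions $\sum_Au_A\varphi_A$. Here each tree has at most $L$ leaves, arbitrary proportions $q\in[0,1]$ and leaf values $|u_A|\le K$.

On $n$ given points, one tree has at most $4^L$ shapes and $(d(n+1))^L$ distinguishable choices of cuts. Given these, it has at most $2L$ real parameters. It is $2K$-Lipschitz in each, being affine in each and bounded by $K$. Discretising the parameters covers $\mathcal F(N,K)$ on the $n$ points, within $1/n$ in the supremum norm, by at most

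$$\exp\{CNL\log(ndNLK)\}\tag{4}$$

functions. Define

$$D=\sup_{F,F'\in\mathcal F(1,1)}\max\Big\{\big|(\widehat{\mathbb E}-\mathbb E)[FY-F']\big|,\ \big|(\widehat{\mathbb E}-\mathbb E)[F\mathbf 1_{O=[d]}]\big|\Big\},$$

where $\widehat{\mathbb E}$ averages over the $n'$ observations of a given tree. We may assume $L\le n'$, since the theorem is otherwise trivial. Symmetrisation and the maximal inequality for finite classes give

$$\mathbb E[D]\le C\sqrt{L\log(n'd)/n'}.\tag{5}$$

For sampling with replacement, apply the bound once conditionally on the sample and once to the sample itself.

### A.2 One tree

Set $\eta=c_0c_S\Delta^2/3$ and $e=\sum_A\mathbb E[\varphi_A(f^\star-v_A)^2]$, where the tree is held fixed in the expectations. We identify a leaf with its box when taking measures. Keeping only the patterns $[d]$ and $S$ gives $e\ge\alpha+\beta$, where

$$\alpha=c_0\sum_A\int_A(f_{[d]}-v_A)^2d\nu,\qquad \beta=c_S\sum_Aw_{S^c}(A)\int_{I_S(A)}(f_S-v_A)^2d\nu_S.$$

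Call a leaf *good* if $w(A)\ge c_0\nu(A)/2$. For any other leaf, Lemma 1 gives

$$\widehat{\mathbb E}[\varphi_A\mathbf 1_{O=[d]}]\le w(A)<c_0\nu(A)/2,\qquad\text{whereas}\qquad\mathbb E[\varphi_A\mathbf 1_{O=[d]}]\ge c_0\nu(A).$$

These other leaves therefore have total $\nu$-mass at most $2D/c_0$. For the good leaves,

$$\sum_{A\text{ good}}\frac{\nu_{S^c}(I_{S^c}(A))\,\nu(A)}{w_{S^c}(A)}\le\frac2{c_0}\sum_A\nu_{S^c}(I_{S^c}(A))\,w_S(A)=\frac2{c_0}.$$

The equality is (3) for the pattern $S^c$, integrated against $\nu_{S^c}$. The Cauchy–Schwarz inequality, first within leaves and then across them, now yields

$$\sum_{A\text{ good}}\int_A|f_S-v_A|\,d\nu\le\sqrt{\frac{2\beta}{c_0c_S}},\qquad\sum_A\int_A|f_{[d]}-v_A|\,d\nu\le\sqrt{\frac\alpha{c_0}}.$$

Since $|f_{[d]}-f_S|\le2$ and $c_S\le1$,

$$\Delta-\frac{4D}{c_0}\le\sqrt{\frac\alpha{c_0}}+\sqrt{\frac{2\beta}{c_0c_S}}\le\sqrt{\frac{3e}{c_0c_S}}.$$

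Using $(\Delta-x)_+^2\ge\Delta^2-2\Delta x$ and $\Delta\le2$, we obtain $e\ge\eta-6D$. For a population tree $D=0$, and $e$ is the excess risk under random routing.

### A.3 Averaging

We turn this into a bound that is affine in $F_T$. Since $\sum_A\varphi_A=1$,

$$\langle f^\star,f^\star-F_T\rangle=e+\mathbb E\Big[\sum_A\varphi_Av_A(Y-v_A)\Big].$$

By (2), the last bracket has mean zero under $\widehat{\mathbb E}$. Hence $\langle f^\star,f^\star-F_T\rangle\ge\eta-7D$. Average over the trees, take expectations and apply (5). The theorem follows because $\|f^\star\|\le1$ implies $\|f^\star-\widehat F\|\ge\langle f^\star,f^\star-\widehat F\rangle$. ∎

## Appendix B. Proof of Theorem 2

### B.1 States and moves

A *state* $\sigma=(I,\mathbf z)$ consists of a box with nonempty interior and a vector $\mathbf z\in(0,\infty)^d$. Define

$$\psi_\sigma(\widetilde{\mathbf X})=\prod_{j\in O}z_j\mathbf 1_{X_j\in I_j},\qquad G(\sigma)=\mathbb E[\psi_\sigma]=\sum_S\mu_S(I_S)\prod_{j\in S}z_j.$$

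For a block $B$, define $\psi_{\sigma_B}$ in the same way, so that $\psi_\sigma=\prod_B\psi_{\sigma_B}$ along any partition. A node has the state given by its box and $z_j=1/w_j(A)$. Then $\psi_\sigma=\varphi_A/w(A)$, and Lemma 1 reads $G(\sigma)=1$.

As a function of $z_j$, $G$ is affine with a positive slope, and its intercept does not depend on $I_j$. So if $G(\sigma)=1$ and we replace $I_j$ by another interval, exactly one positive value of $z_j$ restores $G=1$. We call this operation a *move*. By uniqueness, moves are invertible, and passing from a node to a child is a move.

Let $\mathcal B$ be neutral. We show by induction that every node satisfies $\mathbb E[\psi_{\sigma_B}]=1$ for all $B\in\mathcal B$. After a cut on $j\in B$, choose $z_j$ to restore this equality for $B$. All the factors are then balanced, so neutrality gives $G=1$. By uniqueness, this state is the child. Hence $V\subset V_{\mathcal B}$.

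Let $V_0\subset V$ be the closed span of the nodes of depth at most $7d-1$. Each is a leaf of a tree with at most $7d$ leaves. It remains to find a neutral partition with $V_{\mathcal B}\subset V_0$.

### B.2 A manifold of nodes

Let $\Omega\subset\mathbb R^{3d}$ be the open set of states with $I_j=(a_j,b_j]$ and $a_j<b_j$ in $\mathcal X_j$. We call such boxes *interior*. Define $\Omega_B$ likewise for a block. By Assumption 2, $G$ is analytic on $\Omega$. Consider the analytic vector fields

$$W_j=\frac{\partial_{z_j}}{\partial_{z_j}G},\qquad U_j=\partial_{a_j}-(\partial_{a_j}G)W_j,\qquad U_j'=-\partial_{b_j}+(\partial_{b_j}G)W_j.$$

They satisfy $W_jG=1$ and $U_jG=U_j'G=0$. From a node, following $U_j$ or $U_j'$ for a positive time amounts to one cut.

Fix a node $\sigma^0\in\Omega$ of depth $2d$, obtained by two cuts on each variable, and a neighbourhood of it. We claim that this neighbourhood contains a connected embedded analytic submanifold $\mathcal M$ with two properties: its points are nodes of depth at most $5d-1$, and all the $U_j,U_j'$ are tangent to it.

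We use the construction of Krener (1974). Start from $\mathcal M=\{\sigma^0\}$. Suppose that one of the fields, say $U$, is not tangent to $\mathcal M$ at some point $\tau$. Then $(\sigma,t)\mapsto\exp(tU)\sigma$ is an embedding near $(\tau,0)$. Restrict it to a small connected neighbourhood of $\tau$ and to small $t>0$, and replace $\mathcal M$ by the image. This raises the dimension by one at the cost of one cut. Since $\{G=1\}$ has dimension $3d-1$, the process stops after at most $3d-1$ steps, which proves the claim.

### B.3 Local product structure

Write $j\sim k$ if $W_j-W_k$ is tangent to $\mathcal M$ everywhere. This is an equivalence relation. Let $\mathcal B$ be its set of classes.

For $B\in\mathcal B$, let $\mathcal D_B$ be the distribution of vectors in $\ker dG$ whose only nonzero components are those of block $B$. It has rank $3|B|-1$ and is spanned by the fields $U_j$, $U_j'$ and $W_j-W_k$, for $j,k\in B$. Thus $\mathcal D=\bigoplus_B\mathcal D_B$ is tangent to $\mathcal M$.

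We check that $\mathcal D$ is involutive on $\mathcal M$. Let $\xi$ and $\xi'$ be among the fields spanning $\mathcal D_B$ and $\mathcal D_{B'}$. Their bracket is tangent to $\mathcal M$, lies in $\ker dG$, and has components only in $B\cup B'$. If $B=B'$, it therefore belongs to $\mathcal D_B$.

If $B\neq B'$, let $\gamma$ be the value of $dG$ on the $B$-component of $[\xi,\xi']$, and pick $j\in B$, $k\in B'$. Then

$$[\xi,\xi']-\gamma\,(W_j-W_k)\in\mathcal D_B\oplus\mathcal D_{B'},$$

so $\gamma(W_j-W_k)$ is tangent to $\mathcal M$. The normal component of $W_j-W_k$ is analytic on the connected manifold $\mathcal M$, and it is not identically zero since $j\not\sim k$. It is thus nonzero on a dense set. Hence $\gamma=0$ on $\mathcal M$, and $[\xi,\xi']\in\mathcal D$.

By the Frobenius theorem, $\mathcal D$ has a local integral manifold $\mathcal M'\subset\mathcal M$ through any $\sigma\in\mathcal M$. The projection of $\mathcal M'$ to $\Omega_B$ has constant rank $3|B|-1$, so its image is locally a hypersurface. The manifold $\mathcal M'$ lies in the product of these hypersurfaces and has the same dimension. It is therefore a neighbourhood of $\sigma$ in that product.

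Since $G=1$ on $\mathcal M'$, the hypersurface of block $B$ coincides near $\sigma_B$ with

$$\mathcal H_B(\sigma)=\{\tau_B\in\Omega_B:\ G(\tau_B,\sigma_{B^c})=1\}.$$

We have shown that *a neighbourhood of $\sigma$ in $\mathcal H(\sigma)=\prod_B\mathcal H_B(\sigma)$ consists of nodes of depth at most $5d-1$.*

### B.4 From local to global

Fix an interior box $I_B$ and a vector $\mathbf u_B$ with positive entries summing to one. The map $t\mapsto G((I_B,t\mathbf u_B),\sigma_{B^c})$ is a nonconstant polynomial with nonnegative coefficients, and its constant term is less than one. It takes the value one at a unique $t>0$, where its derivative is positive.

Hence $(I_B,\mathbf u_B)$ is a global analytic parametrisation of $\mathcal H_B(\sigma)$. In particular, $\mathcal H(\sigma)$ is a connected analytic manifold, and so is its fibre $\mathcal H(\sigma)_I$ above each interior box $I$. By B.3 and analyticity, $G=1$ on all of $\mathcal H(\sigma)$.

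It follows that moves between interior boxes preserve $\mathcal H(\sigma)$. Indeed, after changing $I_j$ with $j\in B$, we can choose $z_j$ so as to stay in $\mathcal H_B(\sigma)$. The resulting state has $G=1$, so it is the result of the move.

Let $J$ be the box of $\sigma$, and let $I$ be a box whose closure lies in the interior of $J$. The $2d$ cuts leading from $J$ to $I$, in a fixed order, define a homeomorphism from $\mathcal H(\sigma)_J$ onto $\mathcal H(\sigma)_I$. So a nonempty open subset of $\mathcal H(\sigma)_I$ consists of nodes of depth at most $7d-1$.

Let $r\in V_0^\perp$. For fixed $I$, the map $\mathbf z\mapsto\mathbb E[r\psi_{(I,\mathbf z)}]$ is a polynomial. It vanishes on this open subset, and therefore on the whole fibre. Thus

$$G(\tau)=1\quad\text{and}\quad\mathbb E[r\psi_\tau]=0\qquad\text{for all }\tau\in\mathcal H(\sigma)_I,\ r\in V_0^\perp.\tag{6}$$

Now let the box of $\sigma^0$ increase to $\mathcal X$. Its weights tend to one, by (1) and dominated convergence. Taking smaller and smaller neighbourhoods in B.2, we get states $\sigma^{(m)}$ whose endpoints and weights converge to those of the root. Along a subsequence they share the same partition $\mathcal B$.

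For fixed $(I_B,\mathbf u_B)$, the coefficients of the polynomial in $t$ converge. The corresponding point of $\mathcal H_B(\sigma^{(m)})$ therefore converges to the point with the same parameters in

$$\mathcal H_B^\circ=\{\tau_B\in\Omega_B:\ \mathbb E[\psi_{\tau_B}]=1\}.$$

Every interior box eventually lies strictly inside the box of $\sigma^{(m)}$. Passing to the limit, the two equalities in (6) hold for all $\tau\in\prod_B\mathcal H_B^\circ$ and all $r\in V_0^\perp$.

### B.5 From boxes to balanced functions

**Lemma 2.** *Let $\kappa$ be a finite signed measure on $\prod_{j\in B}(\mathcal X_j\cup\{\mathtt{NA}\})$. If $\int\psi_{\tau_B}d\kappa=0$ for all $\tau_B\in\mathcal H_B^\circ$, then $\int\phi\,d\kappa=0$ for all balanced $\phi$.*

*Proof.* Fix an interior box $I_B$, and set

$$P(\mathbf z)=\mathbb E[\psi_{(I_B,\mathbf z)}]-1,\qquad Q(\mathbf z)=\int\psi_{(I_B,\mathbf z)}\,d\kappa.$$

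Both polynomials have degree at most one in each variable. The constant term of $P$ is negative, its other coefficients are nonnegative, and that of $\prod_{j\in B}z_j$ is positive.

The polynomial $P$ is irreducible. Otherwise $P=P_1P_2$, where the factors depend on complementary nonempty sets of variables and, say, $P_1(0)<0<P_2(0)$. Let $t_i$ be the coefficient in $P_i$ of the product of all its variables. Then $t_1P_2(0)\ge0$ and $P_1(0)t_2\ge0$, which contradicts $t_1t_2>0$.

Pick $j\in B$ and write $P=P_0+z_jP'$ and $Q=Q_0+z_jQ'$. When the other variables are small and positive, $P$ has the positive root $z_j=-P_0/P'$, at which $Q$ vanishes. Hence $Q_0P'=P_0Q'$ identically, that is, $P'Q=Q'P$. Since $P$ is irreducible and does not divide $P'$, it divides $Q$. Comparing degrees gives $Q=cP$ for a constant $c$.

The constant terms of $P$ and $Q$ do not depend on $I_B$, so neither does $c$. Identifying coefficients for all boxes gives $\kappa=c\,(\mathrm{Law}(\widetilde{\mathbf X}_B)-\delta_{\mathtt{NA}_B})$. This measure annihilates balanced functions. ∎

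Consider the signed measures $r\cdot\mathrm{Law}(\widetilde{\mathbf X})$, for $r\in V_0^\perp$, and $\mathrm{Law}(\widetilde{\mathbf X})-\delta_{\mathtt{NA}_{[d]}}$. By B.4, each annihilates $\prod_B\psi_{\tau_B}$ whenever $\tau_B\in\mathcal H_B^\circ$ for all $B$. Apply Lemma 2 to one block at a time, integrating out the factors of the other blocks. This shows that each measure annihilates all products of balanced functions.

For the second measure, this says that $\mathcal B$ is neutral. For the first, it says that $V_0^\perp\subset V_{\mathcal B}^\perp$. With B.1, we conclude that $V_{\mathcal B}\subset V_0\subset V\subset V_{\mathcal B}$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Case 2

By Theorem 2, $V$ is the closure of the balanced functions of $\widetilde{\mathbf X}$. Truncate $f^\star$ at a level $K$, and redefine its value at $\mathtt{NA}_{[d]}$ as its conditional mean given $O\ne\emptyset$. The result is balanced. Under either condition on the empty pattern, it converges to $f^\star$ in $L^2$ as $K\to\infty$.

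### C.2 Neutral blocks are independent under MAR

We use a likelihood comparison, in the spirit of the identifiability arguments of Gill et al. (1997). We need the Kuhn–Tucker conditions for log-optimal portfolios (Cover and Thomas, 2006, Section 16.2): *given positive random variables $\xi_1,\dots,\xi_\ell$, some convex combination $\xi$ of them satisfies $\mathbb E[\xi_i/\xi]\le1$ for all $i$.* It is obtained by maximising $\mathbb E\log(\xi/\sum_i\xi_i)$.

Let $g$ be the density of $\mathbf X$. By Assumption 2, $g$ and $\pi_{[d]}$ are positive almost everywhere. For an integrable function $h\ge0$ with marginals $h_S$, write $\tilde h=h_O(\mathbf X_O)$. We use the same notation for a density on a block $B$, with $O\cap B$ in place of $O$; it then equals one at $\mathtt{NA}_B$. Assumption 3 gives

$$\mathbb E[\tilde h/\tilde g]=\sum_S\int\pi_S\,h_S\,d\mathbf x_S=\int h\sum_S\pi_S\,d\mathbf x=\int h.\tag{7}$$

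Let $\mathcal B$ be neutral. For nonnegative functions $\phi_B$,

$$\phi_B(\mathtt{NA}_B)=1\ \text{ and }\ \mathbb E[\phi_B]\le1\ \text{ for all }B\quad\Longrightarrow\quad\mathbb E\Big[\prod_B\phi_B\Big]\le1.\tag{8}$$

To see this, truncate $\phi_B$ at a level $K\ge1$, and add a nonnegative constant outside $\mathtt{NA}_B$ to make it balanced. Then use neutrality and let $K\to\infty$.

Choose densities $g^{(m)}\to g$ in $L^1$, each a finite mixture of products $\prod_Bh_{B,i}$ of positive block densities. For each $B$, let $k_B$ be a mixture of the $h_{B,i}$ such that $\mathbb E[\tilde h_{B,i}/\tilde k_B]\le1$ for all $i$. Put

$$k^{(m)}=\prod_Bk_B,\qquad u_m=\tilde k^{(m)}/\tilde g,\qquad t_m=\tilde g^{(m)}/\tilde g.$$

By (8), $\mathbb E[t_m/u_m]\le1$. By (7), $\mathbb E[u_m]=1$ and $\mathbb E|t_m-1|\le\int|g^{(m)}-g|\to0$. The Cauchy–Schwarz inequality gives

$$\big(\mathbb E|u_m-\sqrt{t_m}|\big)^2\le\mathbb E\Big[\frac{(u_m-\sqrt{t_m})^2}{u_m}\Big]\le2-2\,\mathbb E\sqrt{t_m}\longrightarrow0.$$

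Thus $\int\pi_{[d]}\,|k^{(m)}-g|\le\mathbb E|u_m-1|\to0$. Along a subsequence, $k^{(m)}\to g$ almost everywhere, and hence in $L^1$ by Scheffé's lemma. Each $k^{(m)}$ is the product of its block marginals, so the same holds for $g$.

### C.3 Case 1

Take a neutral partition with $V=V_{\mathcal B}$. By C.2, for $U\subset B$,

$$\mathbb P[O\cap B=U\mid\mathbf X_B=\mathbf x_B]=\sum_{S:\,S\cap B=U}\mathbb E[\pi_S(\mathbf x_U,\mathbf X_{S\setminus B})].$$

This depends on $\mathbf x_U$ only, so each block is MAR on its own. Given a bounded function $u_B$, let $\phi_B$ equal $\mathbb E[u_B(\mathbf X_B)\mid\mathbf X_U=\mathbf x_U]$ on the pattern $U$. Then $\phi_B(\widetilde{\mathbf X}_B)=\mathbb E[u_B(\mathbf X_B)\mid\widetilde{\mathbf X}_B]$. Its mean is $\mathbb E[u_B(\mathbf X_B)]=\phi_B(\mathtt{NA}_B)$, so $\phi_B$ is balanced.

By Assumption 3 and the independence of the blocks,

$$\mathbb E\Big[\prod_Bu_B(\mathbf X_B)\,\Big|\,\widetilde{\mathbf X}\Big]=\prod_B\phi_B(\widetilde{\mathbf X}_B)\in V.$$

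The products $\prod_Bu_B$ span a dense subspace of $L^2(\mathbf X)$, and conditional expectation is a contraction. Hence $\mathbb E[f(\mathbf X)\mid\widetilde{\mathbf X}]\in V$ for all $f\in L^2(\mathbf X)$. For $f(\mathbf X)=\mathbb E[Y\mid\mathbf X]$, this function is $f^\star$. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

### D.1 Proof of Theorem 4

Given Theorem 2, the proof adapts the analysis of greedy approximation by Jones (1987).

Let $\bar F=\sum_kc_k\varphi_{A_k}$ be a finite combination of population nodes of depth at most $7d-1$, and put $b=1+\sum_k|c_k|$. Such functions are dense in $V$. Let $\bar F_n$ use the same cuts and coefficients with empirical weights. By the law of large numbers, almost surely these cuts are eventually allowed and $\bar F_n\to\bar F$ uniformly.

Set $a_t=\Gamma(T_t,r_t)^{1/2}$. Jensen's inequality gives $\mathbb E_n[(H_Tr)^2]\le\Gamma(T,r)=\mathbb E_n[rH_Tr]$. Therefore

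$$\mathbb E_n[r_{t+1}^2]\le\mathbb E_n[r_t^2]-\lambda a_t^2,\qquad\text{and so}\qquad\lambda\sum_ta_t^2\le1.\tag{9}$$

Since $T_t$ is optimal, $|\mathbb E_n[r_t\varphi_A]|\le a_t$ for each node $A$ of $\bar F_n$. For $s<t$, the Cauchy–Schwarz inequality and optimality give

$$|\mathbb E_n[r_tH_{T_s}r_s]|\le\Gamma(T_s,r_t)^{1/2}a_s\le a_ta_s.$$

Let $N=N_n$ and $\delta_n=(\mathbb E_n[r_N^2]-\mathbb E_n[(Y-\bar F_n)^2])_+$. For every $t<N$, convexity and (9) imply

$$\delta_n\le2\,\big|\mathbb E_n[r_t(\bar F_n-F_t)]\big|\le2a_t\Big(b+\lambda\sum_{s<t}a_s\Big)\le2a_t(b+\sqrt t).$$

Using (9) again, $\delta_n^2\sum_{t<N}(b+\sqrt t)^{-2}\le4/\lambda$. The series diverges, so $\delta_n\to0$. Clipping does not increase the empirical risk. Hence, almost surely,

$$\limsup_n\mathbb E_n[(Y-\widehat F_n)^2]\le R(\bar F).$$

By induction $|F_t|\le2^t-1$, so $F_N\in\mathcal F(N,2^N)$. The logarithm of the covering number (4) is then $O(N^2+N\log n)=o(n)$. The squared loss of a clipped function is bounded and Lipschitz in that function, so symmetrisation gives

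$$\mathbb E\big|R(\widehat F_n)-\mathbb E_n[(Y-\widehat F_n)^2]\big|\to0.$$

All these risks are bounded, and thus $\limsup_n\mathbb E[R(\widehat F_n)]\le R(\bar F)$. Taking the infimum over $\bar F$ completes the proof. ∎

### D.2 Proof of Corollary 1

Adding noise convolves each $\mu_S$ with a Gaussian density, so Assumption 2 holds on $\mathbb R^d$. If $O$ is independent of $(\mathbf X,Y)$, the noisy data fall under case 1 of Theorem 3.

The conditions of case 2 are also preserved. The one on the empty pattern is unaffected. Adding noise commutes with the replacement of missing blocks described after Definition 1. Since Gaussian convolution is injective on finite measures, pattern by pattern, the replaced blocks are independent after adding noise only if they were independent before. So no new neutral partition appears.

By Theorem 4, the expected risk converges to the Bayes risk $R_s$ of the noisy problem, and $R_s\ge R(f^\star)$. If a predictor $F$ is bounded and continuous on each pattern, dominated convergence gives $\limsup_{s\to0}R_s\le R(F)$. Such predictors are dense in $L^2(\widetilde{\mathbf X})$, so $R_s\to R(f^\star)$. ∎
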